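\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}

\declaretheorem[name=Theorem]{thm}
\declaretheorem[name=Proposition]{prop}
\declaretheorem[name=Lemma]{lem}
\declaretheorem[name=Definition]{defo}
\declaretheorem[name=Example]{exa}

\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\pq}{\preccurlyeq}
\newcommand{\Ret}[1]{\textup{(Ret#1$'$)}}
\newcommand{\Suc}{\textup{(S)}}
\newcommand{\Run}{\mathrm{Run}}
\newcommand{\astG}{\ast_{\mathrm G}}
\newcommand{\astD}{\ast_{\mathrm D}}
\newcommand{\astT}{\ast_{\mathrm T}}

\title{Learning Conditionals:\\ Retainment with Ordinal States Has Exponential Worst-Case Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work on revision by conditionals has concentrated on what a single revision should do. We ask how often an agent who is taught a consistent body of conditionals, one at a time, can be surprised by one that she does not currently believe. We consider deterministic operators over $n$ worlds that accept their input and satisfy two retainment postulates of Chandler and Booth: the ordering of the worlds that falsify the input is preserved, and so is the ordering of the other worlds. If belief states are identified with total preorders, then \emph{every} such operator, from every initial state, can be surprised $2^{\Omega(n)}$ times by a consistent set of $O(n)$ conditionals. Ties are allowed, and no symmetry is assumed. The bound is tight up to the constant in the exponent. If up to $M$ states may share a preorder, the worst case over initial states is still at least $2^{\lfloor cn/M^7\rfloor}$, for an absolute constant $c>0$. By contrast, $n-1$ further bits of state bring the worst case down to the optimal $\Theta(n^2)$, and this is achieved by an instance of Chandler and Booth's own `hook to arrow' method.
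\end{abstract}

\section{Introduction}

Two questions about iterated belief change have mostly been pursued separately:
\begin{itemize}
\item[(A)] whether a belief state is anything over and above the conditional beliefs that it supports, that is, a plausibility ordering of worlds, and
\item[(B)] how a belief state should change when the input is itself a conditional.
\end{itemize}
The most familiar revision operators presuppose a negative answer to (A). The case for a positive one has rested on examples and on results about expressiveness \citep{BC17,APW19,SKP22}. As for (B), \citet{CB20} give a method, deliberately neutral on (A), for extending any iterated revision operator to conditional inputs. They also isolate some `retainment' postulates that govern the result.

An agent normally has more than one conditional to acquire, however, and accepting one may dislodge another. This raises a third question:
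\begin{itemize}
\item[(C)] how often an agent who is taught a consistent body of conditionals can be told something that she does not yet, or no longer, believe.
\end{itemize}
We show that, given retainment, the answer to (C) turns on the answer to (A). In the worst case, the best deterministic agent whose states are orderings suffers a number of surprises that is exponential in the number of worlds. With somewhat richer states, the number is quadratic. The lower bound is our main contribution. It covers all operators that satisfy Success and two retainment postulates, however contrived they may be.

Section~\ref{s:background} reviews conditional revision. In Section~\ref{s:main}, Subsection~\ref{ss:lessons} makes (C) precise and shows that Chandler and Booth's method admits no finite bound at all when states are orderings. Subsection~\ref{ss:lower} presents the main theorem, and Subsection~\ref{ss:out} two ways of escaping it. Section~\ref{s:related} discusses earlier work and Section~\ref{s:conclusion} some open questions. All proofs are in the appendix.

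\section{Conditional revision}\label{s:background}

We work in a finitely generated propositional language, with set of worlds $W$, where $|W|=n\geq2$. The set of models of $A$ is $\mods{A}$. Each \emph{belief state} $\Psi$ determines a total preorder (TPO) $\pq_\Psi$ on $W$, with the more plausible worlds coming first. We write $X\prec Y$ when every member of $X$ strictly precedes every member of $Y$. To \emph{move a set to the front} is to put it strictly before its complement, leaving both internally unchanged.

The \emph{verifiers} of a conditional $A\Rightarrow B$ are the worlds in $V=\mods{A\wedge B}$, and its \emph{falsifiers} are those in $F=\mods{A\wedge\neg B}$. We only consider conditionals with $V\neq\varnothing$. By the Ramsey Test, a TPO (and any state that has it) \emph{accepts} $A\Rightarrow B$ iff its minimal $A$-worlds are $B$-worlds, that is, iff some verifier strictly precedes every falsifier. For disjoint sets $V\neq\varnothing$ and $F$, we let $V\rhd F$ be a fixed conditional with these verifiers and falsifiers. We omit the braces around singletons.

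A \emph{conditional revision operator} is a function $\ast$ that takes a state $\Psi$ and a conditional $\delta$ to a state $\Psi\ast\delta$. We use the following postulates from \citet{CB20}, in which $F$ is the set of falsifiers of $\delta$:
\begin{center}
\begin{tabular}{ll}
\Suc & $\Psi\ast\delta$ accepts $\delta$\\[2pt]
\Ret1 & If $x,y\notin F$, then $x\pq_{\Psi\ast\delta}y$ iff $x\pq_\Psi y$\\[2pt]
\Ret2 & If $x,y\in F$, then $x\pq_{\Psi\ast\delta}y$ iff $x\pq_\Psi y$\\[2pt]
\Ret3 & If $x\notin F$, $y\in F$ and $x\prec_\Psi y$, then $x\prec_{\Psi\ast\delta}y$\\[2pt]
\Ret4 & If $x\notin F$, $y\in F$ and $x\pq_\Psi y$, then $x\pq_{\Psi\ast\delta}y$
\end{tabular}
\end{center}
The first is Success. For tautologous antecedents, the other four are the DP postulates of \citet{DP97}. The postulates of \citet{KI99} also require \Ret2, along with the part of \Ret1 that concerns pairs within $\mods{A\wedge B}$ or within $\mods{\neg A}$.

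\begin{defo}
An operator is \emph{retentive} iff it satisfies \Suc, \Ret1 and \Ret2. Its \emph{multiplicity} is the supremum, over TPOs, of the number of states that have that TPO. It is \emph{ordinal} iff its multiplicity is $1$.
\end{defo}

Chandler and Booth's \emph{hook to arrow} method starts from an operator $\ast$ for factual inputs that satisfies the AGM postulates and treats equivalent inputs alike. It obtains $\pq_{\Psi\circledast A\Rightarrow B}$ from $\pq_{\Psi\ast A\supset B}$ by moving to the front those non-falsifiers that are at least as plausible as the minimal verifiers. They show that, if $\ast$ satisfies the DP postulates, then $\circledast$ satisfies all five postulates above.

One family of operators to which the method applies is that of the \emph{proper ordinal interval (POI)} operators \citep{BC18}. Here each state carries a TPO $\leq$ on copies $x^+,x^-$ of the worlds, such that $x^+<x^-$ and each of $x^+\leq y^+$ and $x^-\leq y^-$ is equivalent to $x\pq_\Psi y$. To revise by $A$, one orders the worlds by $\leq$, using $x^+$ for $x\in\mods{A}$ and $x^-$ otherwise, and then moves the minimal $A$-worlds to the front. These operators satisfy the AGM and DP postulates.

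\section{Acquiring conditionals}\label{s:main}

\subsection{Lessons and surprises}\label{ss:lessons}

Our measure of cost is a mistake bound, in the sense of \citet{L88}.

\begin{defo}
A \emph{lesson} is a finite sequence $\delta_1,\dots,\delta_m$ of conditionals, possibly with repetitions, all of which are accepted by some one TPO, called a \emph{target}. Given an initial state $\Psi$, step $i$ is a \emph{surprise} iff $\Psi\ast\delta_1\ast\dots\ast\delta_{i-1}$ does not accept $\delta_i$. We write $\sigma(\ast,\Psi)$ for the supremum, over lessons, of the number of surprises, and $\sigma(\ast)$ for $\sup_\Psi\sigma(\ast,\Psi)$.
\end{defo}

\noindent Breaking ties preserves acceptance, so targets may be taken to be linear. If a teacher keeps repeating whichever members of a consistent set the agent does not believe, then the agent believes them all after at most $\sigma(\ast)$ revisions. This need never happen:

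\begin{exa}
I think that my keys are in the car. Failing that, I would try the hall, then the kitchen, then the study. You tell me that, if they are not in the car, they are not in the hall. I make the least change I can, and now rank the kitchen before the hall. You add that, if they are not in the car, they are not in the kitchen. I make the least change again, and am back where I started. You can go on surprising me for ever, although I need only have put the study second.
\end{exa}

\noindent One might hope to cure this by applying the hook to arrow method to a less conservative operator. So long as states are orderings, no choice of operator helps.

\begin{restatable}{prop}{NoPlugIn}\label{p:noplugin}
Let $n\geq4$ and let the states be the TPOs on $W$. If $\ast$ is an AGM revision operator that treats equivalent inputs alike, then its hook to arrow extension has $\sigma(\circledast)=\infty$.
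\end{restatable}

Outside that method, a finite bound is available. \citet{NPFP96} revise by a conditional by moving all its non-falsifiers to the front. Let $\astG$ be the guarded variant that does this when surprised, and otherwise does nothing. It is ordinal and satisfies all five postulates.

\begin{restatable}{prop}{Guarded}\label{p:guarded}
$\sigma(\astG)\leq2^{n-1}-1$.
\end{restatable}

\subsection{An exponential lower bound}\label{ss:lower}

Retainment leaves an operator a good deal of freedom. Subject to Success, it may interleave falsifiers and non-falsifiers as it pleases. It may create ties, and it may treat worlds differently according to their identity. Our main result is that no use of this freedom avoids exponential cost.

\begin{restatable}{thm}{Main}\label{t:main}
There is an absolute constant $c>0$ such that the following hold.
\begin{itemize}
\item[(a)] For every ordinal retentive operator and every initial state, some lesson containing $O(n)$ distinct conditionals produces at least $2^{\lfloor cn\rfloor}$ surprises.
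\item[(b)] Every retentive operator $\ast$ of multiplicity at most $M$ has $\sigma(\ast)\geq2^{\lfloor cn/M^7\rfloor}$.
\end{itemize}
\end{restatable}

\noindent Together with Proposition~\ref{p:guarded}, this shows that the least value of $\sigma$ among ordinal retentive operators is $2^{\Theta(n)}$. In the lesson of (a), some single conditional is acquired and lost again exponentially many times. By (b), a family of retentive operators with polynomial $\sigma$ must have multiplicity $\Omega((n/\log n)^{1/7})$. So no fixed number of additional bits is enough.

Here is an outline of the proof. The teacher divides the worlds into cells of about $d$ worlds each. Suppose that the world that is really best in its cell has been overtaken by all the others. The teacher can then use retainment to reverse the cell, and afterwards correct it one adjacent exchange at a time. This yields about $d^2/2$ surprises. Each exchange can be requested by a conditional that leaves the agent only two options. She can make just that exchange, or she can also let the best world of a later cell lose ground. She cannot always take the first option, because the conditional also fits a quite different target, under which the exchange could be requested back and forth for ever. But about $d$ concessions make the later cell ready to be reversed. So if a fixed proportion of exchanges bring concessions, one cell recharges several others, and the number of surprises grows geometrically along the ordering.

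The difficulty is that an arbitrary operator can use the ordering itself as a memory. It may leave marks when it makes a concession, and it may read parts of the target off the cells that have already been corrected. We therefore choose the target at random. A spectral estimate for walks on the hypercube shows that long runs without a concession are improbable, by a margin that outweighs all the marks the agent could leave. A suitable schedule then keeps distant cells from disclosing their targets.

We have not tried to optimise $c$, which is very small. Even so, with a hundred atoms the proof gives more than $2^{1{,}000{,}000}$ surprises in (a). The operators of the next subsection suffer fewer than $2^{201}$.

\subsection{Two ways out}\label{ss:out}

The first way out is to give up \Ret2. Number the indifference classes of a TPO $0,1,2,\dots$, and let $k$ be the least number that a verifier has. Let $\astD$ be the ordinal operator that gives the number $k+1$ to every falsifier whose number is at most $k$, and returns the resulting TPO. This is the constraint demotion rule of \citet{TS98}, with empty ranks forgotten.

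\begin{restatable}{prop}{Demotion}\label{p:demotion}
The ordinal operator $\astD$ satisfies \Suc, \Ret1, \Ret3 and \Ret4, and $\sigma(\astD)\leq3\binom n2$.
\end{restatable}

The second way out is to keep all the postulates, and carry out the demotion on a coarser scale that is stored alongside the TPO.

\begin{defo}\label{d:tiered}
A \emph{tiered state} is a pair $(\pq,\kappa)$, where $\pq$ is a TPO and $\kappa$ maps $W$ onto an initial segment of $\{0,1,2,\dots\}$ in such a way that $x\pq y$ implies $\kappa(x)\leq\kappa(y)$. Its \emph{tiers} are the sets $\kappa^{-1}(j)$. Given a conditional with a minimal verifier $v$, and with $k=\kappa(v)$, the operator $\astT$ proceeds as follows:
\begin{itemize}
\item[(1)] Within each tier, it moves the non-falsifiers to the front of that tier.
\item[(2)] It moves the non-falsifiers $x$ with $x\pq v$ to the front of the whole ordering.
\item[(3)] It resets $\kappa$ to $k$ on the falsifiers that had $\kappa<k$, and to $k+1$ on those that had $\kappa=k$. It then renumbers the tiers to close any gaps.
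\end{itemize}
A factual input $A$ is treated as $\top\Rightarrow A$.
\end{defo}

\begin{restatable}{thm}{Tiered}\label{t:tiered}
The operator $\astT$ is a hook to arrow extension of a POI operator, and satisfies \Suc\ and \Ret1--\Ret4. Its multiplicity is at most $2^{n-1}$, and $\sigma(\astT)\leq3\binom n2$. Every retentive operator $\ast$ has $\sigma(\ast,\Psi)\geq\binom n2$ for every state $\Psi$.
\end{restatable}

\noindent Thus the same method that has no finite bound on TPOs is optimal among retentive operators, up to a factor of three, once it is given a suitable POI operator.

\section{Related research}\label{s:related}

\subsection{States and orderings}

\citet{S88} argued for numerical ranks on the ground that the obvious ways of revising a bare ordering are unsatisfactory. \citet{BC17} give counterexamples to the claim that single-step revision dispositions determine iterated ones. \citet{APW19} and \citet{SKP22} show that some operators satisfying the DP postulates cannot be represented on TPOs. These results leave it open that a well-chosen ordinal operator is as efficient as any other. Theorems~\ref{t:main} and~\ref{t:tiered} rule this out for retentive revision by conditionals. We know of no earlier separation of this kind.

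\subsection{Learning by revision}

The idea of assessing revision operators as learners is due to \citet{K99} and others, and has been developed by \citet{BGS19} and \citet{BCGV25}. In that work the inputs are factual and the aim is to identify the actual world. The tendency of conservative operators to forget is a familiar theme there. Our separation, however, needs conditional inputs: on lessons whose antecedents are all tautologous, $\astG$ suffers at most $n-1$ surprises (see the proof of Proposition~\ref{p:guarded}).

\subsection{Tesar \& Smolensky}

In Optimality Theory, a datum says that some constraint in one set outranks all those in another. This is formally a conditional, with constraints in the role of worlds. \citet{TS98} prove that constraint demotion makes at most $\binom n2$ mistakes from a flat start, and \citet{M12} treats arbitrary numerical starting points. The upper bounds of Subsection~\ref{ss:out} adapt their argument. We add only the treatment of forgotten empty ranks, and the observation that demotion can be housed within a retentive hook to arrow operator.

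\citet{AMM26} study the case of one verifier and one falsifier, with no restriction on the learner's memory or on how its ordering may change. With truthful data, the optimal number of mistakes is then $\Theta(n\log n)$.

\section{Concluding comments}\label{s:conclusion}

A deterministic agent who satisfies Success and \Ret1 cannot have all three of the following: states that are just orderings, the postulate \Ret2, and a polynomial bound on surprises. She can have any two. Those who accept the retainment postulates therefore have a reason to enrich their states that does not depend on intuitions about particular cases.

Three questions remain. Firstly, how much enrichment is needed? A polynomial bound requires $\Omega(\log n)$ additional bits, and $n-1$ suffice. Note too that part (b) of Theorem~\ref{t:main}, unlike part (a), takes the worst case over initial states.

Secondly, our teacher relies on the full strength of \Ret1. We do not know whether the lower bound survives under the weaker postulates of \citet{KI99}, which let verifiers move relative to the $\neg A$-worlds.

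Finally, operators are functions, here as elsewhere in the literature. The proof does not cover agents who revise at random.

\section*{Appendix}

\NoPlugIn*

\begin{proof}
Write $\neg x$ for a sentence whose only countermodel is $x$. There are two cases.

Suppose that some linear order $\Lambda$, given by $x_1\prec\dots\prec x_n$, has $\Lambda\ast\neg x_i\neq\Lambda$ for some $i\geq2$. By AGM, $x_1$ is the unique minimal world of $\Lambda\ast\neg x_i$. Hence $\Lambda\circledast(x_1\rhd x_i)=\Lambda\ast\neg x_i\neq\Lambda$. Take $\Lambda$ as the target. Whenever the state is $\Lambda$, present $x_1\rhd x_i$. Any other state fails to accept some $x_j\rhd x_{j+1}$, and we present that. At least every second step is a surprise.

Suppose that there is no such order. Then, on $x_1\prec\dots\prec x_n$, revision by $\{x_3,x_4\}\rhd x_2$ just exchanges $x_2$ and $x_3$. Revision by $\{x_2,x_4\}\rhd x_3$ exchanges them back. Both steps are surprises, and any target that begins with $x_4$ accepts both inputs.
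\end{proof}

\Guarded*

\begin{proof}
Let $b(j)$ be the value of $\sigma(\astG)$ on a set of $j$ worlds, so that $b(1)=0$. Fix a lesson and a linear target, with first world $w$. Then $w$ is never a falsifier. Let $R$ be the set of worlds currently strictly after $w$.

A surprise with $F\not\subseteq R$ enlarges $R$ to $R\cup F$. A surprise with $F\subseteq R$ must have $V\subseteq R$ as well, which cannot happen if the antecedent is tautologous. It leaves the set $R$ unchanged and acts as $\astG$ on it. So there are at most $n-1$ surprises of the first kind, and at most $b(j)$ of the second kind while $|R|=j$. Hence $b(n)\leq n-1+\sum_{j=1}^{n-1}b(j)$, and the bound follows by induction.
\end{proof}

\Main*

\noindent We need two preliminary lemmas. The first describes inputs to which a retentive operator has only one possible response, as far as the TPO is concerned.

\begin{lem}\label{l:forced}
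Let $\ast$ be retentive, let $\pq$ be the current TPO, and let $g\in W$.
\begin{itemize}
\item[(i)] If $g\notin F$ and $x\pq g$ for all $x\notin F$, then revision by $g\rhd F$ moves $W\setminus F$ to the front.
\item[(ii)] Let $R=\{x\mid g\prec x\}$, and let $x_1,\dots,x_m$ be distinct worlds outside $R\cup\{g\}$. Revise by $g\rhd(\{x_i,\dots,x_m\}\cup R)$ for $i=m,\dots,1$ in turn. Then each step is a surprise, and at the end $g\prec x_1\prec\dots\prec x_m\prec R$. Comparisons that involve no $x_i$ are unchanged.
\end{itemize}
\end{lem}

\begin{proof}
In (i), the orderings of $F$ and $W\setminus F$ are preserved. So $g$ remains maximal in $W\setminus F$, and \Suc\ puts it before $F$. For (ii), apply (i) at each step. Just before step $i$ we have $x_i\pq g$, and the worlds strictly after $g$ are $x_{i+1},\dots,x_m$ and those in $R$.
\end{proof}

\noindent We call the procedure in (ii) \emph{rewriting $x_1,\dots,x_m$ across $g$}. Its inputs are accepted by any target in which $g$ precedes $x_1,\dots,x_m$ and $R$.

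The second lemma concerns the random walk on $\{0,1\}^T$ that flips a uniformly chosen coordinate at each step. Its transition matrix $P$ is symmetric. Norms are Euclidean, and vectors are rows. Suppose that each vertex $y$ has a set $H(y)$ of at most $M$ real numbers. Call a walk $y^0,\dots,y^p$ \emph{descending} iff there are $h_0>\dots>h_p$ with $h_t\in H(y^t)$ for all $t$. Let $Q_p(x,y)$ be the probability that the $p$-step walk from $x$ is descending and ends at $y$.

\begin{lem}\label{l:walk}
If $\lambda=128M$, then $\|Q_\lambda\|\leq1/2$.
\end{lem}

\begin{proof}
The \emph{value} of a descending walk is the largest possible choice of $h_p$. If one descending walk properly extends another, then it has a strictly smaller value.

Since $Q_\lambda$ is non-negative, it suffices to bound $\|\varphi Q_\lambda\|$ for a unit vector $\varphi\geq0$. For $e\in H(y)$, let $u_p(y,e)$ be the sum of $\varphi(y^0)T^{-p}$ over the descending $p$-step walks that end at $y$ and have value $e$. Thus $\sum_eu_p(y,e)=(\varphi Q_p)(y)$.

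Joining two walks at their common endpoint, we see that $\langle u_p,u_{r-p}\rangle$ is the sum of $\varphi(y^0)\varphi(y^r)T^{-r}$ over the walks $y^0,\dots,y^r$ for which
\[
y^0,\dots,y^p\quad\text{and}\quad y^r,\dots,y^p\quad\text{are descending and have the same value.}
\]
For a given walk, this holds for at most one $p$. Indeed, as $p$ grows, the first value strictly decreases and the second strictly increases, wherever they are defined. Hence
\[
\sum_{p=0}^r\langle u_p,u_{r-p}\rangle\leq\langle\varphi P^r,\varphi\rangle\leq1 .
\]
Let $m=32M$ and $I=\{0,2,\dots,2m-2\}$. There are fewer than $2m$ distinct sums of two members of $I$, so $\|\sum_{p\in I}u_p\|^2\leq2m$. By the Cauchy--Schwarz inequality, the vector $\psi=\sum_{p\in I}\varphi Q_p$ has $\|\psi\|\leq\sqrt{2mM}=m/4$.

Initial segments of descending walks are descending, so $Q_\lambda\leq Q_pP^{\lambda-p}$ entrywise for $p\in I$. Therefore, entrywise,
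\[
0\leq m\,\varphi Q_\lambda\leq\psi P^\lambda+\sum_{p\in I}\varphi Q_p\,(P^{\lambda-p}-P^\lambda).
\]
As $p$ and $\lambda$ are even, each eigenvalue of $P^{\lambda-p}-P^\lambda$ has the form $\xi^{1-p/\lambda}-\xi$ with $\xi\in[0,1]$. This lies in $[0,p/\lambda]$, by the weighted inequality of arithmetic and geometric means. Also $\|\varphi Q_p\|\leq\|\varphi P^p\|\leq1$. Since $\lambda=4m$, we obtain $m\|\varphi Q_\lambda\|\leq m/4+m(m-1)/\lambda\leq m/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\ast$ be retentive, with multiplicity at most $M$, and let $\Psi$ be any state.

\medskip\noindent\textbf{Step 1: Parameters.} With logarithms to base $2$, set
\[
\lambda=128M,\quad s=\lceil300\lambda\log\lambda\rceil,\quad\ell=\lambda s^2,\quad T=4\lambda^2s^2,\quad d=6\lambda s,\quad K=\Bigl\lfloor\frac{n-2}{T(d+2)}\Bigr\rfloor .
\]
Then $\binom d2\geq4T$. Moreover,
\begin{equation}\label{e:param}
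\bigl((d+2)(\ell+2)\bigr)^{d+2}\,2^{d-s^2/2}\leq\frac1{16T}.
\end{equation}
To check this, put $\xi=\lambda s$. We have $d+2\leq7\xi$, $(d+2)(\ell+2)\leq\xi^4$ and $\xi\leq\lambda^4$. So the logarithm of $16T((d+2)(\ell+2))^{d+2}2^d$ is at most $30\xi\log\xi\leq120\lambda s\log\lambda\leq s^2/2$.

Since $T(d+2)=O(M^6\log^3(2M))=O(M^7)$, we have $K\geq\lfloor cn/M^7\rfloor$ for a suitable absolute $c>0$. So it suffices to produce $2^K$ surprises. Rewriting across a maximal world always produces at least one, so we assume $K\geq1$.

\medskip\noindent\textbf{Step 2: Cells.} Let $w$ be a $\pq_\Psi$-maximal world. Divide the other worlds into a row of $KT$ \emph{cells}, each of size $d+2$, and a non-empty \emph{tail}. The first $T$ cells form \emph{level} $1$, the next $T$ form level $2$, and so on. Each cell has two distinguished worlds, $a$ and $b$, and $d$ \emph{ordinary} worlds. Fix a linear \emph{reference order} on $W$.

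A TPO is \emph{standard} iff it has $w$ first, then the cells strictly in their order, then the tail in reference order. The target will be a standard linear order in which each cell lists $a$, then $b$, then its ordinary worlds. The order of the ordinary worlds will be chosen in Step 7. `Better' and `worse' refer to the target.

We name some linear arrangements of a cell.
\begin{itemize}
\item It is \emph{full} iff it lists $a$, then the ordinary worlds in reference order, then $b$. This arrangement does not depend on the target.
\item It is at \emph{stage} $0$ iff it lists $a$, then $b$, then the ordinary worlds from worst to best.
\item To pass from stage $j-1$ to stage $j$, take the best world $v$ of the cell that is still preceded by a worse one, and exchange it with its immediate predecessor $f$.
\item At stage $\binom d2$ the cell agrees with the target, and we call it \emph{empty}.
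\end{itemize}
Thus the best ordinary world travels to its place one position at a time, then the second best, and so on. In each exchange, $v$ is better than $f$ and than every world after $v$. The positions exchanged depend only on $j$.

From a standard TPO, Lemma~\ref{l:forced}(ii) lets us do the following with inputs that the target accepts. We can take a full cell to stage $0$, by rewriting its ordinary worlds across $b$. We can advance a cell by one stage, by rewriting $f$ across $v$. Call this a \emph{plain} exchange. Finally, call a cell \emph{charged} iff $x\pq a$ for all its members $x$. We can make a charged cell full, by rewriting its other members across $a$.

\medskip\noindent\textbf{Step 3: Probes.} A \emph{probe} is a second way of advancing a cell of level $k<K$ by one stage. It is aimed at an uncharged cell $D$ of level $k+1$. Suppose that the TPO is standard, and linear outside $D$. Let $X$ and $R$ be the sets of worlds before and after $D$, and let $a$ now be the world so distinguished in $D$. Put $U=\{x\in D\mid x\pq a\}$, so that $U\neq D$. With $f$ and $v$ as in Step 2, present
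\begin{equation}\tag{P1}
\bigl(\{v\}\cup(D\setminus U)\cup R\bigr)\ \rhd\ \bigl(\{f\}\cup\{x\in X\mid v\prec x\}\cup U\bigr).
\end{equation}
The target accepts this, as $v$ is better than all the falsifiers. It is a surprise, as $f$ precedes all the verifiers.

By \Ret1, $v$ is still the first verifier afterwards. So by \Suc\ it precedes all the falsifiers. Given \Ret1 and \Ret2, the only change on $X\cup U$ is therefore the exchange of $f$ and $v$. The ordering of $(D\setminus U)\cup R$ is unchanged. Let $U'\supseteq U$ be the new value of $\{x\in D\mid x\pq a\}$, and let $u$ be the last world of $X$.

If $U'\neq D$, then $u\prec a\prec D\setminus U'\prec R$, and we go on to present
\begin{equation}\tag{P2}
\bigl(\{u\}\cup(D\setminus U')\cup R\bigr)\ \rhd\ U'.
\end{equation}
The target accepts this too, as $u$ is better than all of $D$. By \Ret1, $u$ remains the first verifier and the last world of $X$, so \Suc\ gives $X\prec D$. Let $U''\supseteq U'$ be the new value of $\{x\in D\mid x\pq a\}$. There are two possible outcomes.
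\begin{itemize}
\item $U'=D$ or $U''=D$, so that $D$ is charged. We present $u\rhd(D\cup R)$ and then $a\rhd R$, both of which the target accepts. By Lemma~\ref{l:forced}(i), the TPO is now standard, with $D$ still charged. We then make $D$ full.
\item $U''\neq D$. Then $a$ precedes some member of $D\setminus U'$, and $D\setminus U'\prec R$. So $D\prec R$, and the TPO is again standard. The orderings of $U$ and of $D\setminus U''$ have been preserved, since the former consisted of falsifiers of both inputs and the latter of verifiers of both.
\end{itemize}
In either case, the only change outside $D$ is the required exchange.

\medskip\noindent\textbf{Step 4: A potential.} Let $\Pi$ be the set of all conditionals of the forms (P1) and (P2), as the target, the cells concerned and the current TPO vary. Fix a world $z$ in the tail. Every member of $\Pi$ is verified by $z$ and not falsified by $w$. So all of $\Pi$ is accepted by a linear order that begins with $w,z$.

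For a state $\Theta$, let $h(\Theta)$ be the supremum of the number of surprises, starting from $\Theta$, over finite sequences from $\Pi$. This does not depend on our choice of target.

Suppose that $h(\Theta)=\infty$ for some $\Theta$ whose TPO is linear and standard. Then $\sigma(\ast)=\infty$, and (b) holds. If $M=1$, we can moreover get from $\Psi$ to $\Theta$ by rewriting all the other worlds across $w$. An order that begins with $w,z$ accepts these inputs as well. So there are lessons with arbitrarily many surprises from $\Psi$, and only the count in Step 8 remains.

Until then, we assume that $h$ is finite on all states whose TPO is linear and standard. If $h(\Theta)$ is finite and $\delta\in\Pi$, then $h(\Theta\ast\delta)\leq h(\Theta)$, with strict inequality if $\delta$ is a surprise. So a probe that leaves $D$ uncharged strictly decreases any finite value of $h$.

\medskip\noindent\textbf{Step 5: Rounds.} \emph{Round} $j$ of level $k$ takes all $T$ cells of that level from stage $j-1$ to stage $j$. A \emph{filling round} starts from a linear standard TPO. It comes with an empty cell $D$ of level $k+1$ and a list $i_1,\dots,i_\ell$ of distinct cells of level $k$. We advance the listed cells in turn by probes aimed at $D$, stopping once $D$ has been charged and made full. The other cells are then advanced by plain exchanges. We now give a condition under which $\ell$ probes are enough.

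Let $y\in\{0,1\}^T$ and let $\rho$ be a TPO on $D$. Modify the starting TPO by ordering $D$ according to $\rho$, and by putting the pair due for exchange in the $i$th cell of level $k$ in reference order if $y_i=0$, and in the opposite order if $y_i=1$. Call the resulting standard TPO $\pq_{y,\rho}$. Let $H_\rho(y)$ be the set of finite values that $h$ takes on states with this TPO. Then $|H_\rho(y)|\leq M$. Write the starting TPO as $\pq_{y^0,\rho_0}$, and obtain $y^t$ from $y^{t-1}$ by flipping coordinate $i_t$.

A \emph{transcript} is a sequence $\rho_0,\dots,\rho_\ell$ built as follows from a TPO $\rho$ on $D$ and a chain $\{a\}=U_0\subseteq\dots\subseteq U_\ell\subsetneq D$. The TPO $\rho_t$ lists $U_t$ in the order $\rho$, followed by $D\setminus U_t$ in the order $\rho_0$. There are at most $(d+2)^{d+2}$ choices of $\rho$ and at most $(\ell+2)^{d+2}$ chains. In any transcript, $\rho_t\neq\rho_{t-1}$ for at most $d$ values of $t$.

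Call the round \emph{risky} iff, for some transcript, there are $h_0>\dots>h_\ell$ with $h_t\in H_{\rho_t}(y^t)$ for all $t$. This depends on the starting state only through its TPO.

\smallskip\noindent\emph{Claim 1. In a round that is not risky, $D$ becomes charged.}

Suppose that it does not. Let $U_t$ be the value of $\{x\in D\mid x\pq a\}$ after $t$ probes. By Step 3, these sets form a chain. The ordering of $U_t$ is preserved by all later probes, and that of $D\setminus U_t$ was preserved by the first $t$. So the successive orderings $\rho_t$ of $D$ form a transcript, with $\rho=\rho_\ell$. The TPO after $t$ probes is $\pq_{y^t,\rho_t}$. By Step 4, the successive values of $h$ show that the round is risky.

\smallskip\noindent\emph{Claim 2. Fix the starting arrangements of all levels other than $k$. Choose the target orders of the ordinary worlds in the cells of level $k$, and the list $i_1,\dots,i_\ell$, uniformly and independently. Then the round is risky with probability at most $1/(16T)$.}

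At stage $j-1$, the ordinary worlds of each cell are in uniformly random order, independently of the other cells. Condition on these orders, up to transposition of the pair due for exchange in each cell. This fixes all the sets $H_\rho(y)$, and leaves $y^0$ uniform on $\{0,1\}^T$.

Suppose first that the $i_t$ are drawn independently, with repetition allowed, so that $y^0,\dots,y^\ell$ is the walk of Lemma~\ref{l:walk}. The condition that defines riskiness still makes sense. Fix a transcript, and divide the $\ell$ steps into $s^2$ consecutive blocks of $\lambda$ steps. On at least $s^2-d$ blocks the transcript is constant, endpoints included. On each of these, the condition requires the walk to be descending for the corresponding $H_{\rho_t}$. The probability of this is
\[
2^{-T}\,\mathbf 1N_1\cdots N_{s^2}\mathbf 1^{\!\top},
\]
where $\mathbf 1$ is the all-ones vector, and $N_i$ is the appropriate matrix $Q_\lambda$ for a constant block and $P^\lambda$ for any other. By Lemma~\ref{l:walk}, this is at most $2^{d-s^2}$.

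Since $1-\xi\geq4^{-\xi}$ on $[0,1/2]$, the $i_t$ are distinct with probability at least
\[
(1-\ell/T)^\ell\geq4^{-\ell^2/T}=2^{-s^2/2}.
\]
Conditioning on this event raises our bound to at most $2^{d-s^2/2}$. Summing over transcripts and using \eqref{e:param} gives the claim.

\medskip\noindent\textbf{Step 6: The lesson.} For each $k$, let $\omega_k$ consist of the target orders in the cells of level $k$, together with a list $i_1,\dots,i_\ell$ for each of its first $4T$ rounds. Given $\omega_1,\dots,\omega_K$, we define a procedure $\Run(k)$. It starts from a linear standard TPO in which levels $k,\dots,K$ are full. Its net effect on the TPO is just to empty level $k$.
\begin{itemize}
\item[(1)] Take every cell of level $k$ to stage $0$.
\item[(2)] If $k<K$, carry out four \emph{phases}. Phase $\beta\in\{1,2,3,4\}$ comprises rounds $(\beta-1)T+1,\dots,\beta T$. If the phase is safe, as defined below, first call $\Run(k+1)$, and then carry out the $r$th round of the phase as a filling round for the $r$th cell of level $k+1$, for $r=1,\dots,T$. If it is not safe, just carry out its rounds by plain exchanges.
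\item[(3)] Carry out all remaining rounds by plain exchanges.
\end{itemize}
The lesson consists in rewriting across $w$, to reach the standard TPO in which all cells are full, and then calling $\Run(1)$. The target accepts every input.

A phase at level $k$ has an \emph{address} $(\beta_1,\dots,\beta_k)$, which records the current phases at levels $1,\dots,k$. For each address and each $r\leq T$, consider the standard TPO in which
\begin{itemize}
\item each level $i<k$ is at stage $(\beta_i-1)T$,
\item level $k$ is at stage $(\beta_k-1)T+r-1$,
\item the first $r-1$ cells of level $k+1$ are full and the others are empty, and
\item all later levels are full.
\end{itemize}
The address is \emph{safe} iff, for every $r$, the $r$th filling round of the phase is not risky when started from this TPO. Safety is thus defined for all addresses, whether or not they are reached. By downward induction on $k$ and Claim 1, these are the TPOs from which the rounds of a safe phase do start, each of them fills its cell, and $\Run(k)$ has the stated net effect.

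\medskip\noindent\textbf{Step 7: Choosing the target.} Choose $\omega_1,\dots,\omega_K$ uniformly and independently. Fix $(\beta_1,\dots,\beta_{K-1})$, and for $k<K$ let $E_k$ be the event that $(\beta_1,\dots,\beta_k)$ is safe. Because full cells do not depend on the target, $E_k$ is determined by $\omega_1,\dots,\omega_{k+1}$. By Claim 2, it fails with probability at most $1/16$ given all the $\omega_i$ with $i\neq k$. The same therefore holds given only $\omega_1,\dots,\omega_{k-1}$.

For $k<K$, let $G_k$ be the event that $\Pr(\neg E_k\mid\omega_1,\dots,\omega_k)\leq1/4$. Let $G_K$ be the sure event. By Markov's inequality,
\[
\Pr(\neg G_k\mid\omega_1,\dots,\omega_{k-1})\leq1/4 .
\]
The event $J_k=E_1\cap\dots\cap E_{k-1}\cap G_k$ is determined by $\omega_1,\dots,\omega_k$, and $\Pr(J_1)\geq3/4$. For $k<K$, given any $\omega_1,\dots,\omega_k$ for which $J_k$ holds, each of $E_k$ and $G_{k+1}$ fails with probability at most $1/4$. So $\Pr(J_{k+1})\geq\Pr(J_k)/2$, and hence $\Pr(J_K)\geq2^{-K}$.

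When $J_K$ holds, the sequence $(\beta_1,\dots,\beta_{K-1})$ contributes a call of $\Run(K)$. There are $4^{K-1}$ such sequences, so the expected number of these calls is at least $2^{K-2}$. Some choice of $\omega_1,\dots,\omega_K$ attains this number. Each call contains at least four surprises, so the lesson contains at least $2^K$. This proves (b), and the bound in (a).

\medskip\noindent\textbf{Step 8: Counting conditionals.} If $M=1$, then $d$ and $T$ are absolute constants. An input (P1) is determined by two cells in adjacent levels, together with its verifiers and falsifiers within them. An input (P2) is determined by $D$, a subset of $D$, and a world of the preceding cell. So $|\Pi|=O(n)$. The initial rewriting across $w$ uses $n-1$ conditionals. Every other input has the form $g\rhd F$, where $F$ consists of part of the cell of $g$, all later cells and the tail. There are $O(n)$ of these. So the lessons of both Step 4 and Step 6 contain $O(n)$ distinct conditionals, which completes the proof of (a).
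\end{proof}

\Demotion*

\noindent The following lemma adapts the argument of \citet{TS98}. We state it so that it also covers $\astT$.

\begin{lem}\label{l:demotion}
Let $\kappa$ map $W$ onto an initial segment of $\{0,1,2,\dots\}$. Suppose that, on each input, with $k$ the least value of a verifier, each falsifier of value at most $k$ is raised to some greater value not exceeding $k+1$. Suppose that no other value changes, except that gaps are then closed. Then at most $3\binom n2$ steps of any lesson raise a value.
\end{lem}

\begin{proof}
Fix a linear target. Call a world \emph{moved} once it has been raised. For every moved $x$, there is at all times a better world $y$ with $\kappa(y)\geq\kappa(x)-1$. Indeed, when $x$ is raised we may take $y$ to be the best verifier. Raising other worlds and closing gaps both preserve the inequality.

The best world of all is never moved. Let $m$ be the greatest value of an unmoved world, so that $0\leq m\leq n-1$ and $m$ never increases. Suppose that a gap appears at value $j$, and let $x$ be the best world with a value above $j$. If $x$ were moved, a better world would have a value of at least $j$, and hence above $j$. So $x$ is unmoved and $j<m$. Closing the gap therefore lowers $m$ by one.

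It follows that at most $n-1$ gaps are ever closed. Each closure lowers $\sum_x\kappa(x)$ by at most $n$, and each raising increases it. Between steps, this sum lies between $0$ and $\binom n2$. So there are at most $\binom n2+n(n-1)=3\binom n2$ raising steps.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:demotion}]
Only falsifiers are raised, and they all end up after the minimal verifiers. This gives the four postulates. Every surprise raises some falsifier, so Lemma~\ref{l:demotion} gives the bound.
\end{proof}

\Tiered*

\begin{proof}
We first check that Definition~\ref{d:tiered} yields a tiered state. Let $E$ be the set moved in step (2). It lies within tiers $0,\dots,k$ and contains all non-falsifiers of the tiers before $k$. The new TPO lists $E$, then the falsifiers of the tiers before $k$, then the remaining non-falsifiers of tier $k$, then the falsifiers of tier $k$, and then the later tiers. The new values of $\kappa$ are non-decreasing along this list, and equal on tied worlds.

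For a factual input $A$, step (1) is the first step of POI revision, for the assignment that compares the copies $x^\pm$ first by tier, then by sign (with $+$ first), and then by $\pq$. Step (2) moves the minimal $A$-worlds to the front. So $\astT$ is a POI operator on factual inputs.

The inputs $A\supset B$ and $A\Rightarrow B$ have the same falsifiers, so step (1) treats them alike. For the former, step (2) moves the minimal non-falsifiers to the front. These belong to the set $E$ of the latter, and moving them affects neither the ordering of the non-falsifiers nor that of $W\setminus E$. So the TPO for $A\Rightarrow B$ is obtained from that for $A\supset B$ by moving $E$ to the front, as the hook to arrow method requires.

Steps (1) and (2) preserve the orderings of the falsifiers and of the non-falsifiers, and never worsen the position of a non-falsifier relative to a falsifier. Step (2) secures \Suc. So all five postulates hold.

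Given the TPO, $\kappa$ is determined by which of the at most $n-1$ boundaries between indifference classes are also boundaries between tiers. So the multiplicity is at most $2^{n-1}$. At a surprise, some falsifier $x$ has $x\pq v$. Hence $\kappa(x)\leq k$ and $x$ is raised. Lemma~\ref{l:demotion} now gives $\sigma(\astT)\leq3\binom n2$.

Finally, let $\ast$ be retentive and $\Psi$ any state. For $i=1,\dots,n-1$, let $g_i$ be a currently maximal world, and rewrite all the worlds outside $\{g_1,\dots,g_i\}$ across $g_i$. By Lemma~\ref{l:forced}(ii), this produces $n-i$ surprises and a linear order that begins with $g_1,\dots,g_i$. A target that begins with $g_1,\dots,g_{n-1}$ accepts all these inputs, so $\sigma(\ast,\Psi)\geq\binom n2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2026)]{AMM26}
Alon, N.; Moran, S.; and Moran, S. 2026. Sorting from counterexamples. arXiv:2608.21579.

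\bibitem[Aravanis et~al.(2019)]{APW19}
Aravanis, T.; Peppas, P.; and Williams, M.-A. 2019. Observations on Darwiche and Pearl's approach for iterated belief revision. In \emph{Proceedings of IJCAI 2019}.

\bibitem[Baccini et~al.(2025)]{BCGV25}
Baccini, E.; Christoff, Z.; Gierasimczuk, N.; and Verbrugge, R. 2025. Who is afraid of minimal revision? arXiv:2511.22386.

\bibitem[Baltag et~al.(2019)]{BGS19}
Baltag, A.; Gierasimczuk, N.; and Smets, S. 2019. Truth-tracking by belief revision. \emph{Studia Logica} 107.

\bibitem[Booth and Chandler(2017)]{BC17}
Booth, R., and Chandler, J. 2017. The irreducibility of iterated to single revision. \emph{Journal of Philosophical Logic} 46.

\bibitem[Booth and Chandler(2018)]{BC18}
Booth, R., and Chandler, J. 2018. On strengthening the logic of iterated belief revision: Proper ordinal interval operators. In \emph{Proceedings of KR 2018}. arXiv:1807.09942.

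\bibitem[Chandler and Booth(2020)]{CB20}
Chandler, J., and Booth, R. 2020. Revision by conditionals: From hook to arrow. In \emph{Proceedings of KR 2020}.

\bibitem[Darwiche and Pearl(1997)]{DP97}
Darwiche, A., and Pearl, J. 1997. On the logic of iterated belief revision. \emph{Artificial Intelligence} 89.

\bibitem[Kelly(1999)]{K99}
Kelly, K.~T. 1999. Iterated belief revision, reliability, and inductive amnesia. \emph{Erkenntnis} 50.

\bibitem[Kern-Isberner(1999)]{KI99}
Kern-Isberner, G. 1999. Postulates for conditional belief revision. In \emph{Proceedings of IJCAI 1999}.

\bibitem[Littlestone(1988)]{L88}
Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning} 2.

\bibitem[Magri(2012)]{M12}
Magri, G. 2012. Convergence of error-driven ranking algorithms. \emph{Phonology} 29, with supplementary materials.

\bibitem[Nayak et~al.(1996)]{NPFP96}
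Nayak, A.~C.; Pagnucco, M.; Foo, N.~Y.; and Peppas, P. 1996. Learning from conditionals: Judy Benjamin's other problems. In \emph{Proceedings of ECAI 1996}.

\bibitem[Schwind et~al.(2022)]{SKP22}
Schwind, N.; Konieczny, S.; and Pino P\'erez, R. 2022. On the representation of Darwiche and Pearl's epistemic states for iterated belief revision. In \emph{Proceedings of KR 2022}.

\bibitem[Spohn(1988)]{S88}
Spohn, W. 1988. Ordinal conditional functions: A dynamic theory of epistemic states. In Harper, W.~L., and Skyrms, B., eds., \emph{Causation in Decision, Belief Change, and Statistics}, volume II. Kluwer.

\bibitem[Tesar and Smolensky(1998)]{TS98}
Tesar, B., and Smolensky, P. 1998. Learnability in Optimality Theory. \emph{Linguistic Inquiry} 29.

\end{thebibliography}

\end{document}
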